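# Parallel Learning by Finite Automata Reduces to Learning from One Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(m,n)$-learner receives texts for $n$ different languages and must identify at least $m$ of them. Jain and Kinber characterized the automatic classes that algorithmic learners can learn in this way, and left the case of automatic learners as their main open problem. We prove that an automatic class with at least $2n-m+1$ languages is finitely $(m,n)$-learnable by an automatic learner if and only if deleting at most $n-m$ languages leaves a class that an automatic learner learns finitely from one text. The same characterization holds for learning in the limit, for classes of any size. In both settings, automatic $(m,n)$-learnability therefore implies automatic $(m+1,n+1)$-learnability, which answers two further questions of Jain and Kinber. We also characterize automatic superlearning, and show that no condition invariant under renaming strings characterizes any of these criteria.

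*Keywords:* Inductive Inference, Automatic Learners, Parallel Learning.

## 1. Introduction

This paper determines what a finite automaton gains by learning several languages at once. The targets form an *automatic family*: a finite automaton decides, from an index and a string, whether the string lies in the indexed language. The learner sees positive data. It is called *automatic* if a finite automaton recognizes the graph of the function that updates its memory and hypothesis. Such learners were introduced by Jain, Luo and Stephan [JLS12]. They cannot retain all their data, and they fail on some classes that are easy for algorithmic learners.

In $(m,n)$-learning, one machine reads texts for $n$ pairwise distinct languages and has to be right on at least $m$ of them. A *superlearner* must also say on which ones. The model goes back to Kinber, Smith, Velauthapillai and Wiehagen [KSVW95], who adapted frequency computation [Ros60, Tra64] to the learning of functions; see also [KS94]. Jain and Kinber [JK16] studied it for automatic families under Gold's two criteria [Gol67], finite learning (**TxtFin**) and learning in the limit (**TxtEx**).

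Their main theorem concerns automatic classes with at least $2n-m+1$ languages. Such a class is $(m,n)$-**TxtFin**-learnable exactly when at most $n-m$ languages can be deleted so that the remaining class has characteristic samples, that is, is **TxtFin**-learnable. For automatic learners they showed, for large enough classes, that $(m+1,n+1)$-learnability implies $(m,n)$-learnability, and they obtained the converse for superlearners. They left three questions open, and we know of no later solution.

a) Can finite $(m,n)$-learnability by automatic learners be characterized?

b) For finite learning by automatic learners, does $(m,n)$-learnability imply $(m+1,n+1)$-learnability?

c) Does this implication hold for automatic learning in the limit?

We answer all three positively. For $X\in\{\mathbf{Fin},\mathbf{Ex}\}$ and every automatic class $\mathcal L$, with at least $2n-m+1$ languages if $X=\mathbf{Fin}$, we prove

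$$\mathcal L\in(m,n)\text{-}\mathbf{AutoTxt}X\iff(\exists\,\mathcal S\subseteq\mathcal L)\,[\,\mathrm{card}(\mathcal S)\le n-m\ \text{ and }\ \mathcal L-\mathcal S\in\mathbf{AutoTxt}X\,].$$

Thus the theorem of Jain and Kinber holds for automatic learners with the same bounds. The right side refers to automatic learning from one text. Some reference to the presentation of the class is unavoidable: we give two automatic classes that differ only by a permutation of the strings, of which one satisfies all the automatic criteria and the other none.

The main step is to turn a $(1,n)$-learner into a learner from one text. The obstacle is that the $n$ input languages must be distinct, so one cannot supply $n$ copies of the same text. We pump a prefix of the unknown index and translate the text accordingly. This produces texts for $n$ distinct languages, any one of which determines the target, and so gives a short list containing the correct index. A second argument extracts enough information from the memory of the parallel learner to choose from that list.

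Sections 2 and 3 contain the definitions and the earlier results that we use. Section 4 proves the reduction to one text. Section 5 treats finite learning and answers a) and b). Section 6 treats learning in the limit and answers c). Section 7 compares automatic with algorithmic learners.

## 2. Preliminaries

Languages are subsets of $\Sigma^*$, where $\Sigma$ is a finite alphabet. We write $\epsilon$ for the empty string, $|x|$ for the length of $x$, $\le_{ll}$ for the length-lexicographic order, and $\subset$ for proper inclusion.

The convolution $conv(x_1,\dots,x_r)$ is formed by padding the strings on the right to equal length with a new symbol $\square$ and reading them in parallel. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is.

**Lemma 1.** [KN95, BG00] *A relation that is first-order definable from automatic relations is automatic, and an automaton for it can be found effectively.*

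A family $(L_\alpha)_{\alpha\in I}$, with $I\subseteq\Gamma^*$ for a finite alphabet $\Gamma$, is *automatic* if $I$ and $\{conv(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ are regular. We then call $\mathcal L=\{L_\alpha:\alpha\in I\}$ an automatic class. By Lemma 1 we may keep only the $\le_{ll}$-least index of each language. **All indexings below are 1–1.**

A *cofinite subclass* of $\mathcal L$ is obtained by deleting finitely many languages. It is again automatic, with the inherited indexing.

## 3. Learning Automatic Families

A *text* is an infinite sequence $T$ over $\Sigma^*\cup\{\#\}$, where $\#$ is a pause. The set of strings occurring in it is $\mathrm{content}(T)$, and $T$ is a text for this set. We write $T[s]$ for its first $s$ entries. The letters $\sigma,\tau,\rho$ denote finite sequences, whose content is defined in the same way.

A learner from $n$ texts has an initial memory string, initial hypotheses, and a total recursive update function. This function maps the current memory and the next entry of each text to a new memory and $n$ hypotheses. Each hypothesis is an index or the symbol ?. The learner is *automatic* if the update function is automatic and the hypothesis space is an automatic family.

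**Definition 2.** [Gol67, KSVW95, JK16] Suppose $0<m\le n$. The following requirements apply to all texts $T_1,\dots,T_n$ for pairwise distinct members of $\mathcal L$.

(a) A learner $(m,n)$-**TxtEx**-learns $\mathcal L$ if its hypotheses converge to a tuple $(\beta_1,\dots,\beta_n)$ such that $\beta_i$ is an index for $\mathrm{content}(T_i)$ for at least $m$ values of $i$.

(b) It $(m,n)$-**TxtFin**-learns $\mathcal L$ if, in addition, all $\beta_i$ are indices, and it outputs $(?,\dots,?)$ up to some step and $(\beta_1,\dots,\beta_n)$ from that step on. We say that it *commits* at that step.

(c) For $(m,n)$-**superTxtEx** and $(m,n)$-**superTxtFin**, the output also includes a set of marked texts. The marks must converge, respectively be fixed at the commitment. At least $m$ texts must finally be marked, and the final hypotheses on all of these must be correct.

The prefix **Auto** restricts a criterion to automatic learners. We omit $(m,n)$ when $m=n=1$, and use the name of a criterion also for the collection of classes learnable under it.

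By Lemma 1, the hypotheses of an automatic learner can be translated into the indexing of the automatic class being learnt (see [CJSS13, Section 3]). Hypotheses for other languages are replaced by a fixed index, and so is ? in the case of **Ex**. We always make this translation. We also assume that the current hypotheses are part of the memory.

**Definition 3.** Suppose $D$ is a finite subset of $L\in\mathcal L$. Then $D$ is a *characteristic sample* for $L$ with respect to $\mathcal L$ if no other member of $\mathcal L$ contains $D$ [LZ92, Muk92]. It is a *tell-tale set* for $L$ with respect to $\mathcal L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$ [Ang80].

We use the following earlier results.

**Theorem 4.** [JK16] *Suppose $\mathcal L$ is automatic and $0<m\le n$. In (a) and (b), suppose also that $\mathrm{card}(\mathcal L)\ge 2n-m+1$.*

*(a) $\mathcal L\in(m,n)$-$\mathbf{TxtFin}$ iff there is $\mathcal S\subseteq\mathcal L$ of size at most $n-m$ such that every member of $\mathcal L-\mathcal S$ has a characteristic sample with respect to $\mathcal L-\mathcal S$.*

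*(b) $\mathcal L\in(m,n)$-$\mathbf{superTxtFin}$ iff at most $n-m$ members of $\mathcal L$ lack a characteristic sample with respect to $\mathcal L$.*

*(c) $\mathcal L\in(m,n)$-$\mathbf{TxtEx}$ iff at most $n-m$ members of $\mathcal L$ lack a tell-tale set with respect to $\mathcal L$.*

*(d) If $\mathcal L$ is finite, then requiring the learner to be automatic affects neither its $(m,n)$-$\mathbf{TxtFin}$-learnability nor its $(m,n)$-$\mathbf{superTxtFin}$-learnability.*

*(e) If $\mathcal L$ is finite and in $(m,n)$-$\mathbf{TxtFin}$, then it is in $(m+1,n+1)$-$\mathbf{TxtFin}$.*

**Theorem 5.** [JLS12] *The class $\{\{0,1\}^{|x|}-\{x\}:x\in\{0,1\}^*\}$ is not in $\mathbf{AutoTxtEx}$.*

We describe automatic machines informally, using these standard operations.

**Remark 6.** (a) Finitely many automatic machines can be run side by side on a convolution of their memories. They can be restarted, can receive each other's outputs, and can be advanced a fixed number of steps per input. First-order tests on stored indices are available, such as "$L_\alpha\subseteq L_\beta$" or "$L_\alpha-L_\beta$ is infinite". All this follows from Lemma 1. Replacing one fixed prefix of a string by another is also automatic.

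(b) A machine can remember which members of a fixed finite set have appeared. While it holds an index $\beta$, it can test each incoming string for membership in $L_\beta$.

(c) A machine can generate a text for a fixed regular language $R$. It runs through the strings $w$ in the order $\le_{ll}$, one per step, producing $w$ if $w\in R$ and $\#$ otherwise.

(d) A machine can copy part of its memory to the tape of a fixed one-tape Turing machine and simulate one step of that machine per input, because the successor function on configurations is automatic. It can therefore evaluate any recursive predicate *in the background*, while continuing its other work.

## 4. From $n$ Texts to One Text

Throughout this section $X\in\{\mathbf{Fin},\mathbf{Ex}\}$. Our goal is Theorem 13: every automatic class in $(1,n)$-$\mathbf{AutoTxt}X$ has a cofinite subclass in $\mathbf{AutoTxt}X$. We begin by producing lists of candidates.

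**Definition 7.** An *$X$-list learner* for an automatic class $\mathcal K$ is an automatic machine that reads one text and conjectures tuples, of a fixed length, of indices of members of $\mathcal K$. On every text for a language $L\in\mathcal K$, it must commit (if $X=\mathbf{Fin}$) or converge (if $X=\mathbf{Ex}$) to a tuple containing the index of $L$.

For $\gamma\in\Gamma^*$, let $\mathcal L_\gamma=\{L_\alpha:\alpha\in I\cap\gamma\Gamma^*\}$. The next lemma treats two prefixes at once, which will later allow a learner to find the correct prefix.

**Lemma 8.** *Suppose $\mathcal L=\{L_\alpha:\alpha\in I\}$ is automatic and belongs to $(1,n)$-$\mathbf{AutoTxt}X$. There is a $k$ such that every nonempty class $\mathcal L_\gamma\cup\mathcal L_{\gamma'}$ with $\gamma,\gamma'\in\Gamma^k$ has an $X$-list learner.*

**Proof.** Fix complete deterministic automata $\mathcal A$ for $\{conv(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ and $\mathcal B$ for $I$. Write $p\cdot z$ for the state that $\mathcal A$ enters from state $p$ on the letter $z$.

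Suppose $\eta,\eta'\in\Gamma^\ell$ and $u\in\Sigma^*$ with $|u|\le\ell$. The *colour* of $u$ under $(\eta,\eta')$ is the triple $(p,p',e)$, where $p$ and $p'$ are the states of $\mathcal A$ after $conv(\eta,u)$ and $conv(\eta',u)$, and where $e=1$ if $|u|=\ell$ and $e=0$ otherwise. The *type* of $(\eta,\eta')$ consists of the set of colours that occur and the states of $\mathcal B$ after $\eta$ and after $\eta'$. There are finitely many types. Let $k$ be their number.

For letters $a,a'$, the type of $(\eta a,\eta'a')$ depends only on $a,a'$ and the type of $(\eta,\eta')$. This is clear for the states of $\mathcal B$. The new colours are exactly

- $(p\cdot(a,\square),\ p'\cdot(a',\square),\ 0)$, for each old colour $(p,p',e)$, and
- $(p\cdot(a,b),\ p'\cdot(a',b),\ 1)$, for each old colour $(p,p',1)$ and each $b\in\Sigma$.

Fix $\gamma,\gamma'\in\Gamma^k$. Two of their $k+1$ pairs of equally long prefixes have the same type. Hence we can write $\gamma=\lambda\theta\nu$ and $\gamma'=\lambda'\theta'\nu'$, with $|\lambda|=|\lambda'|$ and $|\theta|=|\theta'|>0$, so that all the pairs
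$$(\gamma_i,\gamma_i')=(\lambda\theta^i\nu,\ \lambda'(\theta')^i\nu'),\qquad 1\le i\le n,$$
have the type of $(\gamma,\gamma')$. Note that $\gamma_i=\gamma_i'$ iff $\gamma=\gamma'$.

On $K=I\cap\{\gamma,\gamma'\}\Gamma^*$, define $\pi_i(\gamma\delta)=\gamma_i\delta$ and $\pi_i(\gamma'\delta)=\gamma_i'\delta$. Each $\pi_i$ is automatic and injective. Its values lie in $I$, since the states of $\mathcal B$ agree. For $\alpha\in K$, the indices $\pi_1(\alpha),\dots,\pi_n(\alpha)$ have different lengths, so they name pairwise distinct languages.

Next we translate the data. Write $x\in\Sigma^*$ as $uv$ with $|u|=\min(|x|,k)$. Let $\varphi_i(x)$ be the set of strings $wv$ such that $|w|\le|\gamma_i|$ and the colour of $w$ under $(\gamma_i,\gamma_i')$ equals the colour of $u$ under $(\gamma,\gamma')$. We claim that
$$L_{\pi_i(\alpha)}=\bigcup_{x\in L_\alpha}\varphi_i(x)\qquad\text{for all }\alpha\in K.\tag{1}$$

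By symmetry, let $\alpha=\gamma\delta$. Consider $wv\in\varphi_i(uv)$. If the common colour has $e=1$, then $|u|=|\gamma|$ and $|w|=|\gamma_i|$. If it has $e=0$, then $v=\epsilon$. In either case,
$$conv(\gamma\delta,uv)=conv(\gamma,u)\,conv(\delta,v),\qquad conv(\gamma_i\delta,wv)=conv(\gamma_i,w)\,conv(\delta,v).$$
The two first factors lead $\mathcal A$ to the same state. Thus $uv\in L_\alpha$ iff $wv\in L_{\pi_i(\alpha)}$.

Moreover, every string $y$ lies in some $\varphi_i(x)$. Indeed, write $y=wv$ with $|w|=\min(|y|,|\gamma_i|)$. The types agree, so some $u$ has the same colour under $(\gamma,\gamma')$ as $w$ has under $(\gamma_i,\gamma_i')$, and we can take $x=uv$. This proves (1).

Choose a constant $c$ bounding the sizes of all sets $\varphi_i(x)$. From a text $T$, form $T_i$ by replacing each string $x$ with a block of $c$ entries that lists $\varphi_i(x)$ and is filled up with pauses. Replace each pause with $c$ pauses. Every entry of a block is an automatic function of $x$, being given by a finite table of prefix replacements.

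The list learner runs the $(1,n)$-learner on $T_1,\dots,T_n$, making $c$ steps per entry of $T$. It applies $\pi_i^{-1}$ to the $i$-th conjectured index, using a fixed member of $K$ where this is undefined. Suppose $T$ is a text for $L_\alpha$ with $\alpha\in K$. By (1), the $T_i$ are texts for the distinct languages $L_{\pi_i(\alpha)}$. So the simulated learner commits, respectively converges, and for some $i$ its $i$-th hypothesis is $\pi_i(\alpha)$. The list then contains $\alpha$. ∎

Choosing from such a list is not immediate, because the strings that distinguish the candidates may have passed before the list is known. We need a memory that retains enough information about them.

**Definition 9.** A *recorder* $F$ consists of an initial memory and a total automatic function that updates the memory on each entry of one text. We write $F(\sigma)$ for the memory after $\sigma$.

For languages $A\ne B$, a pair $(\sigma,\tau)$ is a **Fin**-*confusion* of $A$ with $B$ if
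$$F(\sigma)=F(\tau),\qquad A-B\subseteq\mathrm{content}(\sigma)\subseteq A,\qquad \mathrm{content}(\tau)\subseteq B.$$
It is an **Ex**-*confusion* if also $B-A\subseteq\mathrm{content}(\tau)$. The recorder is *$X$-separating* for a class if it has no $X$-confusion of one member with another.

Adding components to the memory creates no confusions. We may therefore assume that a recorder stores, in unary, the number of entries read and the greatest length of a string among them. Then
$$W(\mu)=\{\sigma:F(\sigma)=\mu\}$$
is finite and can be computed from $\mu$.

In the next proof, all texts but one are held at pauses. Jain and Kinber [JK16] used this device to extend Theorem 5 to parallel learners. Here it lets us dispense with one input of an arbitrary learner.

**Lemma 10.** *Suppose $\mathcal L$ is automatic and belongs to $(1,n)$-$\mathbf{AutoTxt}X$. Then there is $\mathcal E\subseteq\mathcal L$ of size at most $2(n-1)$ such that $\mathcal L-\mathcal E$ has an $X$-separating recorder.*

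**Proof.** We use induction on $n$. Let $\mathbf M$ be the learner, and let $F(\sigma)$ be its memory after $(\sigma,\#^{|\sigma|},\dots,\#^{|\sigma|})$. If $F$ is $X$-separating for $\mathcal L$, we are done. Otherwise, fix an $X$-confusion $(\sigma,\tau)$ of $A\in\mathcal L$ with $B\in\mathcal L$. Let $U$ be the text for $A\cap B$ given by Remark 6(c).

Take any texts $T_2,\dots,T_n$ for distinct members of $\mathcal L-\{A,B\}$. Run $\mathbf M$ from memory $F(\sigma)$ on $(U,T_2,\dots,T_n)$. This is the final part of its run on
$$(\sigma U,\ \#^{|\sigma|}T_2,\ \dots,\ \#^{|\sigma|}T_n).$$
Since $\sigma U$ is a text for $A$, the run commits, respectively converges, to a tuple $(\beta_1,\dots,\beta_n)$.

The same tuple is the final output on $(T',\#^{|\tau|}T_2,\dots,\#^{|\tau|}T_n)$ for some text $T'$ for $B$. For **Ex**, take $T'=\tau U$. For **Fin**, choose $s$ such that the commitment has occurred after $U[s]$, and let $T'$ be any text for $B$ extending $\tau U[s]$.

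Now $\beta_1$ is wrong for $A$ or for $B$. Hence some $\beta_i$ with $i\ge2$ is correct for $T_i$.

For $n=1$ this is a contradiction, so $F$ is $X$-separating. For $n>1$, the run from $F(\sigma)$, with $U$ generated internally, is an automatic $(1,n-1)$-learner for $\mathcal L-\{A,B\}$. Apply the induction hypothesis to this class. ∎

For learning in the limit, a separating recorder decides between two candidates.

**Lemma 11.** *Suppose an automatic class $\mathcal K$ has an $\mathbf{Ex}$-separating recorder. Then there is an automatic machine, called a referee, that reads a text $T$ together with a sequence of pairs of indices of members of $\mathcal K$ and has the following property. If the pairs converge to $(\alpha,\beta)$ and $T$ is a text for $L_\alpha$ or $L_\beta$, then its output converges to the index of $\mathrm{content}(T)$.*

**Proof.** The referee runs the recorder $F$ on all of $T$. It also runs the following procedure on the current pair $(\alpha,\beta)$, restarting the procedure whenever the pair changes. If $\alpha=\beta$, it outputs $\alpha$.

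*Case 1: $L_\alpha-L_\beta$ or $L_\beta-L_\alpha$ is infinite.* Say the first set is. Output $\beta$ until a member of $L_\alpha-L_\beta$ arrives, and output $\alpha$ afterwards. On a text for $L_\alpha$, such a string arrives after the last restart. On a text for $L_\beta$, none does.

*Case 2: both differences are finite.* Repeat the following forever. Copy the current memory $\mu$ of $F$, and decide in the background whether some $\sigma\in W(\mu)$ satisfies
$$L_\alpha-L_\beta\subseteq\mathrm{content}(\sigma)\subseteq L_\alpha .$$
Output $\alpha$ if the most recently completed test succeeded, and $\beta$ otherwise.

Consider a test with $\mu=F(T[t])$, where $t$ is large enough. If $T$ is for $L_\alpha$, then $\sigma=T[t]$ makes it succeed. If $T$ is for $L_\beta$, then $T[t]$ contains $L_\beta-L_\alpha$. A successful $\sigma$ would give the **Ex**-confusion $(\sigma,T[t])$, so the test fails. ∎

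**Lemma 12.** *If an automatic class $\mathcal K$ has an $X$-list learner and an $X$-separating recorder $F$, then $\mathcal K\in\mathbf{AutoTxt}X$.*

**Proof.** Let the input be a text for $L_\alpha\in\mathcal K$.

Suppose $X=\mathbf{Fin}$. Run $F$ and the list learner until the latter commits to $(\beta_1,\dots,\beta_n)$. Let $\sigma$ be the input read so far, and copy $\mu=F(\sigma)$. Cancel $\beta_i$ when either of the following happens:

(i) a background computation finds that no $\tau\in W(\mu)$ has $\mathrm{content}(\tau)\subseteq L_{\beta_i}$;

(ii) a string outside $L_{\beta_i}$ arrives after $\sigma$.

An entry equal to $\alpha$ is never cancelled. Suppose some $\beta_i\ne\alpha$ is never cancelled. By (ii), $L_\alpha-L_{\beta_i}\subseteq\mathrm{content}(\sigma)$. By (i), some $\tau$ has $F(\tau)=F(\sigma)$ and $\mathrm{content}(\tau)\subseteq L_{\beta_i}$. This is a **Fin**-confusion, a contradiction. The learner therefore waits until all surviving entries are equal and commits to their value.

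Suppose $X=\mathbf{Ex}$. For each two positions of the list, run a referee on their entries. Output the entry at the least position whose current value is chosen by all referees involving that position. If there is no such position, output the first entry.

Let $i$ be a position that converges to $\alpha$. Eventually all referees involving $i$ output $\alpha$. From then on position $i$ qualifies, and every qualifying position holds $\alpha$. ∎

We can now prove the reduction.

**Theorem 13.** *If $\mathcal L$ is automatic and belongs to $(1,n)$-$\mathbf{AutoTxt}X$ for some $n$, then a cofinite subclass of $\mathcal L$ belongs to $\mathbf{AutoTxt}X$.*

**Proof.** By Lemma 10, after deleting finitely many languages we may assume that $\mathcal L$ has an $X$-separating recorder. Take $k$ from Lemma 8, and let $P=\{\gamma\in\Gamma^k:\mathcal L_\gamma\ne\emptyset\}$. For $\gamma,\gamma'\in P$, Lemmas 8 and 12 give an $\mathbf{AutoTxt}X$-learner $\mathbf N_{\gamma,\gamma'}$ for $\mathcal L_\gamma\cup\mathcal L_{\gamma'}$.

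Run these finitely many learners on the input text. An index $\beta$ with prefix $\gamma\in P$ is *elected* at a step if all $\mathbf N_{\gamma,\gamma'}$, $\gamma'\in P$, output $\beta$ at that step.

Suppose the text is for $L_\alpha$, where $\alpha$ has prefix $\gamma_0\in P$. Every $\mathbf N_{\gamma_0,\gamma'}$ learns $L_\alpha$, so $\alpha$ is elected from some step on. Conversely, an elected $\beta$ with prefix $\gamma$ is the current output of $\mathbf N_{\gamma,\gamma_0}$, which also learns $L_\alpha$. For **Fin** this forces $\beta=\alpha$ at every step. For **Ex** it forces $\beta=\alpha$ at all sufficiently late steps.

For **Fin**, commit to the first elected index. For **Ex**, output the least elected index whenever there is one, and a fixed index otherwise. This learns the cofinite subclass $\{L_\alpha\in\mathcal L:|\alpha|\ge k\}$. ∎

## 5. Automatic $(m,n)$-Finite Learning

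We first show that our condition is sufficient, for classes of any size. The count of errors along inclusion chains is taken from Jain and Kinber's proof of Theorem 4(a). Their learner uses all past data, which we replace by labels that an automaton can maintain.

**Theorem 14.** *Suppose $0<m\le n$, $\mathcal L$ is automatic, $\mathcal S\subseteq\mathcal L$ has size at most $n-m$, and $\mathcal L-\mathcal S\in\mathbf{AutoTxtFin}$. Then $\mathcal L\in(m,n)$-$\mathbf{AutoTxtFin}$.*

**Proof.** We may assume $\mathrm{card}(\mathcal L)\ge n$. Let $\mathbf N$ learn $\mathcal K=\mathcal L-\mathcal S$. The data on which $\mathbf N$ commits, on a text for $L\in\mathcal K$, form a characteristic sample for $L$ with respect to $\mathcal K$. In particular, no member of $\mathcal K$ is contained in another.

Call $A\in\mathcal L$ *anchored* if some finite $D_A\subseteq A$ is contained in only finitely many members of $\mathcal L$. By enlarging $D_A$, we may assume that every member containing $D_A$ contains $A$. All members of $\mathcal K$ are anchored, and so is every member of $\mathcal L$ that contains an anchored language. Let $\mathcal S_1$ consist of the anchored members of $\mathcal S$, and let $\mathcal S_0=\mathcal S-\mathcal S_1$.

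For each input text, the current *candidates* are:

(i) every $A\in\mathcal S_1$ such that all of $D_A$ has appeared;

(ii) $L_\beta$, if $\mathbf N$ currently outputs the index $\beta$ on this text and, for each $A\in\mathcal S$ with $L_\beta\not\subseteq A$, a string outside $A$ has appeared.

If there are candidates, the *label* of the text is the inclusion-maximal candidate with least index. By Remark 6, labels can be maintained automatically.

Suppose the text is for $L\in\mathcal L$. Every candidate is anchored. Every candidate is also contained in $L$. For (i), this follows from the choice of $D_A$. For (ii), if $L\in\mathcal K$ then $L_\beta=L$. If $L\in\mathcal S$, then $L_\beta\subseteq L$ because no string outside $L$ appears. Furthermore, if $L$ is anchored, then it is a candidate from some step on, and hence it is the label from that step on.

Put $r=n-\mathrm{card}(\mathcal S_0)$. The learner waits until some $r$ texts have pairwise distinct labels. It commits to the labels on these texts and to a fixed index on the others. This eventually happens, because at least $r$ of the input languages are anchored.

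For each chosen text with a wrong label, draw an arrow from the label to the true language. The labels are distinct, the true languages are distinct, and each arrow is a proper inclusion. So the arrows form vertex-disjoint paths of anchored languages. A path with $e$ arrows is a chain of $e+1$ languages. At most one of these lies in $\mathcal K$, so at least $e$ lie in $\mathcal S_1$.

There are thus at most $\mathrm{card}(\mathcal S_1)$ arrows. The number of correct hypotheses is at least $r-\mathrm{card}(\mathcal S_1)=n-\mathrm{card}(\mathcal S)\ge m$. ∎

Theorem 13 may delete far more than $n-m$ languages. Characteristic samples allow us to put the surplus back.

**Lemma 15.** *Suppose $\mathcal K$ is automatic and each of its members has a characteristic sample with respect to $\mathcal K$. If a cofinite subclass of $\mathcal K$ is in $\mathbf{AutoTxtFin}$, then so is $\mathcal K$.*

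**Proof.** Let $\mathbf N$ learn $\mathcal K-\mathcal E$, where $\mathcal E\subseteq\mathcal K$ is finite. Fix a characteristic sample for each $A\in\mathcal E$, and use whichever of the following rules applies first.

- Commit to $A\in\mathcal E$ when its sample has appeared.
- Commit to the hypothesis of $\mathbf N$ when $\mathbf N$ has committed and, for every $A\in\mathcal E$, a string outside $A$ has appeared.

On texts for members of $\mathcal K$, both rules give only correct answers. One of them eventually applies, since no member of $\mathcal K$ is contained in another. ∎

The following theorem answers question a).

**Theorem 16.** *Suppose $0<m\le n$ and $\mathcal L$ is an automatic class with at least $2n-m+1$ languages. The following are equivalent.*

*(a) $\mathcal L\in(m,n)$-$\mathbf{AutoTxtFin}$.*

*(b) $\mathcal L\in(m,n)$-$\mathbf{TxtFin}$, and some cofinite subclass of $\mathcal L$ is in $\mathbf{AutoTxtFin}$.*

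*(c) There is $\mathcal S\subseteq\mathcal L$ of size at most $n-m$ such that $\mathcal L-\mathcal S\in\mathbf{AutoTxtFin}$.*

**Proof.** An $(m,n)$-learner is a $(1,n)$-learner, so (a) implies (b) by Theorem 13.

Assume (b), and take $\mathcal S$ from Theorem 4(a). Intersecting the learnable cofinite subclass with $\mathcal L-\mathcal S$ gives a learnable cofinite subclass of $\mathcal L-\mathcal S$. Lemma 15 now yields (c).

Finally, (c) implies (a) by Theorem 14. ∎

Classes below the size bound are finite, and for them Theorem 4(d) already shows that (a) and (b) are equivalent. We obtain the answer to question b).

**Corollary 17.** *Suppose $0<m\le n$. Every automatic class in $(m,n)$-$\mathbf{AutoTxtFin}$ is in $(m+1,n+1)$-$\mathbf{AutoTxtFin}$.*

**Proof.** For infinite classes, note that condition (c) of Theorem 16 depends only on $n-m$. For finite classes, use Theorem 4(d) and (e). ∎

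For superlearning, the languages to be deleted are prescribed.

**Theorem 18.** *Suppose $0<m\le n$ and $\mathcal L$ is an automatic class with at least $2n-m+1$ languages. Let $\mathcal C$ consist of its members that have no characteristic sample with respect to $\mathcal L$. The following are equivalent.*

*(a) $\mathcal L\in(m,n)$-$\mathbf{superAutoTxtFin}$.*

*(b) $\mathcal L\in(m,n)$-$\mathbf{superTxtFin}$, and some cofinite subclass of $\mathcal L$ is in $\mathbf{AutoTxtFin}$.*

*(c) $\mathrm{card}(\mathcal C)\le n-m$ and $\mathcal L-\mathcal C\in\mathbf{AutoTxtFin}$.*

**Proof.** Theorem 13 shows that (a) implies (b). Theorem 4(b) and Lemma 15 show that (b) implies (c).

Assume (c), and run a learner $\mathbf N$ for $\mathcal L-\mathcal C$ on each text. Call a text *settled* once $\mathbf N$ has committed on it and, for every $A\in\mathcal C$, it has shown a string outside $A$. The hypothesis on a settled text is correct. A member of $\mathcal L-\mathcal C$ is contained in no other member of $\mathcal L$, so every text for it becomes settled. The superlearner waits for $m$ settled texts, marks them, and commits to the hypotheses of $\mathbf N$ on them. ∎

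## 6. Automatic $(m,n)$-Learning in the Limit

In this setting sufficiency needs an extra argument. A learner for $\mathcal L-\mathcal S$ may diverge, or converge to a wrong index, on a text for a member of $\mathcal S$. The parallel learner must converge on all its inputs and still keep $m$ correct answers. The next lemma lets it recognize the exceptional texts.

**Lemma 19.** *If $\mathcal K$ has an $\mathbf{Ex}$-separating recorder and $A$ is regular, then $\mathcal K\cup\{A\}$ has an $\mathbf{Ex}$-separating recorder.*

**Proof.** Let $F$ be **Ex**-separating for $\mathcal K$. Add to its memory a bit recording whether a string outside $A$ has appeared. In an **Ex**-confusion $(\sigma,\tau)$ of $A$ with $B$, this bit forces $B-A\subseteq\mathrm{content}(\tau)\subseteq A$, and hence $B\subset A$. Since **Ex**-confusion is symmetric, it suffices to exclude confusions of $A$ with members of $\mathcal K$.

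If $F$ has none, we are done. Otherwise, fix a confusion $(\sigma,\tau)$ of $A$ with $B\in\mathcal K$, and put $D=\mathrm{content}(\sigma)$. Then
$$\emptyset\ne A-B\subseteq D\subseteq A.$$
Let $\bar\rho$ denote $\rho$ with every member of $D$ replaced by a pause. Define the recorder
$$G(\rho)=\bigl(F(\rho),\ \mathrm{content}(\rho)\cap D,\ F(\sigma\bar\rho)\bigr).$$
It is **Ex**-separating for $\mathcal K$ because of its first component.

Suppose $G$ has an **Ex**-confusion $(\rho_1,\rho_2)$ of $A$ with some $B'\in\mathcal K$. As before, $B'\subset A$. A string in $D-B'$ would occur in $\rho_1$ but not in $\rho_2$, which the second component excludes. Thus $D\subseteq B'$, and in particular $B'\ne B$.

From $F(\tau)=F(\sigma)$ and the third component we get
$$F(\tau\bar\rho_1)=F(\sigma\bar\rho_1)=F(\sigma\bar\rho_2).$$
Using $D\subseteq B'$ and $A-D\subseteq B$, we also get
$$B-B'\subseteq\mathrm{content}(\rho_1)-D\subseteq\mathrm{content}(\tau\bar\rho_1)\subseteq B,$$
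$$B'-B\subseteq D\subseteq\mathrm{content}(\sigma\bar\rho_2)\subseteq B'.$$
So $F$ has an **Ex**-confusion of $B$ with $B'$, a contradiction. ∎

**Theorem 20.** *Suppose $0<m\le n$ and $\mathcal L$ is automatic. Let $\mathcal Z$ consist of its members that have no tell-tale set with respect to $\mathcal L$. The following are equivalent.*

*(a) $\mathcal L\in(m,n)$-$\mathbf{AutoTxtEx}$.*

*(b) $\mathcal L\in(m,n)$-$\mathbf{TxtEx}$, and some cofinite subclass of $\mathcal L$ is in $\mathbf{AutoTxtEx}$.*

*(c) $\mathrm{card}(\mathcal Z)\le n-m$ and $\mathcal L-\mathcal Z\in\mathbf{AutoTxtEx}$.*

*(d) There is $\mathcal S\subseteq\mathcal L$ of size at most $n-m$ such that $\mathcal L-\mathcal S\in\mathbf{AutoTxtEx}$.*

*(e) $\mathcal L\in(m,n)$-$\mathbf{superAutoTxtEx}$.*

**Proof.** Theorem 13 shows that (a) implies (b). The implications from (c) to (d) and from (e) to (a) are immediate.

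*(b) implies (c).* Theorem 4(c) gives $\mathrm{card}(\mathcal Z)\le n-m$. Let $\mathbf N$ learn $\mathcal L-\mathcal E$, where $\mathcal E\subseteq\mathcal L$ is finite. Fix a tell-tale set $D_A$ for each $A\in\mathcal E-\mathcal Z$. Call $A$ *active* while all of $D_A$ has appeared and no string outside $A$ has appeared. Output the least index of an active language if there is one, and the hypothesis of $\mathbf N$ otherwise.

On a text for $L\in\mathcal L$, the status of $A$ converges. It converges to active iff $D_A\subseteq L\subseteq A$, that is, iff $L=A$. Hence this learns $\mathcal L-\mathcal Z$.

*(d) implies (e).* We may assume $\mathrm{card}(\mathcal L)\ge n$. Let $\mathbf N$ learn $\mathcal K=\mathcal L-\mathcal S$, always conjecturing members of $\mathcal K$. By Lemma 10 with $n=1$, the class $\mathcal K$ has an **Ex**-separating recorder. By repeated use of Lemma 19, so does $\mathcal L$. Thus Lemma 11 provides a referee for $\mathcal L$.

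On each text, run $\mathbf N$, and let $h_t$ be its hypothesis at step $t$. For each $A\in\mathcal S$, run a referee on the pair consisting of $h_t$ and the index of $A$. Call the text *quiet* at step $t$ if $h_t=h_{t-1}$ and all these referees output $h_t$.

A text for a member of $\mathcal K$ is quiet from some step on. A text for $A\in\mathcal S$ fails to be quiet infinitely often. Indeed, either $h_t$ changes infinitely often, or it converges to an index of a member of $\mathcal K$, which the referee for $A$ eventually rejects.

The superlearner stores an ordering of the $n$ texts. At every step it moves the texts that are not quiet to the end, preserving the order of the others. It marks the first $m$ texts and outputs the hypotheses of $\mathbf N$ on them. On the remaining texts it outputs a fixed index.

From some step on, no text for a member of $\mathcal K$ is moved to the end. Once each other text has been moved again, the texts for members of $\mathcal K$ occupy the front in a fixed order. There are at least $m$ of them. So all marks and hypotheses converge, and the marked hypotheses are correct. ∎

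Since (d) depends only on $n-m$, this answers question c).

**Corollary 21.** *Suppose $0<m\le n$. An automatic class is in $(m,n)$-$\mathbf{AutoTxtEx}$ iff it is in $(m+1,n+1)$-$\mathbf{AutoTxtEx}$.*

## 7. Automatic versus Algorithmic Learners

Conditions (b) of Theorems 16, 18 and 20 show that the extra requirement imposed by an automatic learner does not depend on $m$ or $n$. Together with Theorem 4(d) for finite classes, they give a dichotomy.

**Corollary 22.** *Suppose $\mathcal L$ is automatic and $X\in\{\mathbf{Fin},\mathbf{Ex}\}$.*

*(a) If some cofinite subclass of $\mathcal L$ is in $\mathbf{AutoTxt}X$, then for all $0<m\le n$, the class $\mathcal L$ has an automatic $(m,n)$-$\mathbf{Txt}X$-learner whenever it has an algorithmic one. The same holds for superlearners.*

*(b) Otherwise, $\mathcal L\notin(m,n)$-$\mathbf{AutoTxt}X$ for all $0<m\le n$.*

One might hope to replace this requirement by a condition on samples, inclusions or cardinalities. Such conditions are invariant under permutations of $\Sigma^*$, so the next result rules them out.

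**Proposition 23.** *There are automatic classes $\mathcal L_1$ and $\mathcal L_2$, and a permutation of $\Sigma^*$ carrying $\mathcal L_1$ onto $\mathcal L_2$, such that for all $0<m\le n$,*
$$\mathcal L_1\in(m,n)\text{-}\mathbf{superAutoTxtFin}\qquad\text{and}\qquad\mathcal L_2\notin(m,n)\text{-}\mathbf{AutoTxtEx}.$$

**Proof.** Let $\Sigma=\{a,b,c,0,1\}$. Each class is given by a collection of disjoint finite *blocks*, and consists of the languages $V-\{x\}$, where $V$ is a block and $x\in V$. The string $x$ serves as the index. The blocks of $\mathcal L_1$ are
$$V_{s,j}=\{a^pba^qc^j:p+q+1=s\},\qquad s\ge2,\ j\ge0.$$
The blocks of $\mathcal L_2$ are these sets together with $\{0,1\}^k$ for $k\ge1$.

In both cases, lying in the same block is an automatic relation, so the classes are automatic. Both have countably infinitely many blocks of each size $s\ge2$, no other blocks, and infinitely many strings outside all blocks. This gives the permutation.

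A learner for $\mathcal L_1$ stores the first string it sees. Whenever a later string has a $b$ at some position, it writes $b$ at that position of the stored string. When exactly one $a$ remains, its position identifies the missing member of the block, and the learner commits. Running $n$ copies gives the required superlearner.

Every member of $\mathcal L_2$ is finite, and so is its own tell-tale set. If $\mathcal L_2\in(m,n)$-$\mathbf{AutoTxtEx}$, then Theorem 20(c) gives $\mathcal L_2\in\mathbf{AutoTxtEx}$. Conjecturing $\emptyset$ until the first string arrives then gives an automatic learner for $\mathcal L_2\cup\{\emptyset\}$. This class contains the class of Theorem 5, a contradiction. ∎

## 8. Conclusion

For infinite automatic classes, an automatic $(m,n)$-learner gains over a learner from one text exactly the ability to disregard $n-m$ languages. This holds both for finite learning and for learning in the limit. In particular, parallelism never compensates for the limited memory of an automaton: if algorithmic learners can learn a class from one text and automatic learners cannot, then automatic learners cannot even learn one language out of $n$.

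Our results reduce the parallel criteria to **AutoTxtFin** and **AutoTxtEx**; they do not give a decision procedure for those two criteria. The learners of Section 4 use background computations whose memory is not bounded by the length of the longest datum, as the model of [JK16] permits. We do not know whether the characterizations persist under the memory bounds studied in [JLS12].
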